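# RESTARTING THE PREFIX AVERAGE: THE ORACLE INEQUALITY FROM ONE BAYES UPDATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Task-locked predictive adaptation (Anonymous, 2027) averages successive Bayes predictors. Its Theorem 1 bounds the expected KL risk of that average by any weighted mean of candidate risks, plus $\mathrm{KL}(\nu\|\pi)/(K+1)$. Its proof uses three auxiliary laws on sequences, two chain rules, tensorization, data processing and convexity.

We prove the full theorem by a one-line induction. After the first label, the rest of the average is the same estimator started from the posterior. Bayes' rule for that one label closes the induction. The two inequalities used are special cases of the theorem itself.

The simplification is in the structure of the proof. The one-label identity is classical, and the saving over the shortest online-learning argument is modest.

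## 1 INTRODUCTION

A prefix average mixes the predictors fitted to every initial segment of a sample. Its risk is usually bounded in two stages. The first controls the cumulative loss of those predictors along a sequence. The second converts that bound into a statement about their average.

The two stages can be replaced by one. Removing the first predictor from a prefix average leaves another prefix average, with one label fewer and a new prior. The oracle inequality is asserted for every prior, so it can serve as its own induction hypothesis. It remains to compute how one label changes the prior penalty.

This note contributes that induction and compares it with earlier proofs. It also gives a short proof of the source paper's symmetry barrier, which is independent of the theorem. Appendix A contains the complete arguments. They use no result of the source paper.

## 2 A FIXED DICTIONARY AND A CONDITIONAL RISK

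Condition on the source information. This fixes a finite dictionary of measurable conditional densities $h_j(u\mid z)$ on $\mathbb R^d$ and a prior $\pi$. Candidates with zero prior never receive weight, so we discard them. For $o=(z,u)$, write $h(o)=h(u\mid z)$.

**Assumption 1.** *The pairs $O_i=(Z_i,U_i)$, $i\ge1$, are i.i.d. with law $P$, and $0<h_j(O_1)<\infty$ almost surely for each $j$.*

This follows from conditions (A1)–(A3) of the source paper. We do not need its conditions (A4)–(A6).

The posterior weights, the predictors and their prefix average are

$$w_{t,j}\propto\pi_j\prod_{i=1}^t h_j(O_i),\qquad H_t=\sum_j w_{t,j}h_j,\qquad \bar H_K=\frac1{K+1}\sum_{t=0}^K H_t, \tag{1}$$

where $\sum_jw_{t,j}=1$ and $w_0=\pi$. The risk of a conditional density is

$$A(h)=\mathbb E_Z\,\mathrm{KL}\big(P_{U\mid Z}\,\|\,h(\cdot\mid Z)\big)\in[0,\infty].$$

It is convex in $h$ because $-\log$ is convex. For a probability vector $\nu$ on the dictionary, put $a=\sum_j\nu_jA(h_j)$. Terms with $\nu_j=0$ are omitted throughout.

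## 3 THE FIRST LIKELIHOOD UPDATE

### 3.1 One label changes the prior penalty

**Lemma 1 (One-label identity).** *If $a<\infty$, then*

$$A(H_0)+\mathbb E\,\mathrm{KL}(\nu\|w_1)=a+\mathrm{KL}(\nu\|\pi). \tag{2}$$

This is the expected logarithm of Bayes' rule, $w_{1,j}H_0(O_1)=\pi_jh_j(O_1)$ (Appendix A.1). The excess risk of the prior mixture equals the expected decrease in the penalty.

### 3.2 The remaining average restarts from the posterior

For $t\ge1$, definition (1) gives $w_{t,j}\propto w_{1,j}\prod_{i=2}^th_j(O_i)$. Thus $H_1,\dots,H_K$ are the predictors obtained from the prior $w_1$ and the $K-1$ labels $O_2,\dots,O_K$. Call their prefix average $\bar H'_{K-1}$. For $K\ge1$,

$$(K+1)\bar H_K=H_0+K\bar H'_{K-1}. \tag{3}$$

## 4 ESTIMATION AND REPRESENTATION

### 4.1 The expected guarantee follows by induction

**Theorem 1 (Prefix oracle; Theorem 1 of the source paper).** *Under Assumption 1, for every $K\ge0$ and every probability vector $\nu\ll\pi$,*

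$$\mathbb EA(\bar H_K)\le\sum_j\nu_jA(h_j)+\frac{\mathrm{KL}(\nu\|\pi)}{K+1}. \tag{4}$$

The case $K=0$ is (2) with a nonnegative term dropped. The induction step is

$$\begin{aligned}
(K+1)\,\mathbb EA(\bar H_K)
&\le A(H_0)+K\,\mathbb EA(\bar H'_{K-1}) &&\text{by (3) and convexity}\\
&\le A(H_0)+Ka+\mathbb E\,\mathrm{KL}(\nu\|w_1) &&\text{by induction, with prior }w_1\\
&=(K+1)a+\mathrm{KL}(\nu\|\pi) &&\text{by (2).}
\end{aligned}\tag{5}$$

Appendix A.2 supplies the conditioning in the second line. A point mass on a finite-risk reference candidate gives the source paper's headline bound,

$$\mathbb EA(\bar H_K)-A(h_{\rm ref})\le\frac{-\log\pi_{\rm ref}}{K+1}.$$

### 4.2 The symmetry barrier follows from one density ratio

Let $G$ be a closed subgroup of $O(d)$, acting on $u$. Let $P^G$ be the average of the images of $P$ under the Haar probability measure on $G$.

**Proposition 1 (Symmetry barrier; Proposition 2 of the source paper).** *If a conditional density satisfies $h(gu\mid z)=h(u\mid z)$ for all $g\in G$, then, in $[0,\infty]$,*

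$$A(h)=\mathbb E_Z\,\mathrm{KL}(P_{U\mid Z}\|P^G_{U\mid Z})+\mathbb E_Z\,\mathrm{KL}(P^G_{U\mid Z}\|h). \tag{6}$$

The source paper disintegrates each law over the group orbits. Appendix A.3 averages one density ratio instead, and still covers singular targets.

## 5 COMPARISON OF PROOFS

### 5.1 Steps that the induction removes

Table 1 lists what each argument establishes on the way to its oracle bound. All of them also use convexity to pass to the average.

| Proof | Intermediate steps | Comparison vector |
|---|---|---|
| Anonymous (2027), Appendix A.3 | Three auxiliary laws; index chain rule; tensorization; data processing; sequential chain rule | Any $\nu$ |
| Barron (1987), as presented by Martin & Hong (2012), Proposition 1 | Joint mixture density; restriction of the prior; tensorization; factorization into predictors | Restricted prior |
| Juditsky et al. (2008), Lemma 4.1 | Telescoped log-partition function; exchange of observations; lower bound on the partition function | Point mass, uniform prior |
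| Audibert (2009), Theorem 3.1 | Telescoped log-partition function; KL duality formula | Any $\nu$ |
| Online regret followed by batch conversion | One-label identity; cumulative regret bound; conversion of cumulative loss to risk | Any $\nu$ |
| This note | One-label identity; restart (3) | Any $\nu$ |

Table 1: Intermediate steps in proofs of the prefix bound. Juditsky et al. and Audibert also treat other losses, which accounts for part of their length.

The induction needs no sequence mixture, partition function, variational formula or cumulative loss. Its only calculation concerns one observation and a deterministic prior. Every term in (5) is nonnegative, so the later predictors need no integrability check. The target may have infinite entropy, and candidates outside the support of $\nu$ may have infinite risk.

### 5.2 Steps that remain

The bound rests on two inequalities, and Theorem 1 contains both.

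- With identical candidates of finite risk, (4) says that $\mathrm{KL}(\nu\|\pi)\ge0$.
- With two candidates, $K=0$ and $\nu=\pi$, it says that $A$ is convex.

The proof therefore derives the theorem from Bayes' rule and two of its own degenerate cases.

The closest competitor is the online argument. Unrolling (5) recovers its telescoping sum in expectation. Our saving over it is the removal of the regret bound and the batch conversion as separate steps. We do not obtain a different underlying mechanism, and a reader who identifies an induction with its unrolled sum will regard the two as forms of one proof.

## 6 RELATED WORK

**Progressive mixtures.** Averaging Bayes predictors over sample sizes goes back to Barron (1987). Catoni (1997) and Yang (2000) obtained the aggregation bound for density estimation. Juditsky et al. (2008) and Audibert (2009) extended it to other losses. The source paper also presents its theorem as classical. Here only the proof changes.

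**Relative entropy as a potential.** Measuring progress by $\mathrm{KL}(\nu\|w_t)$ is standard in prediction with expert advice (Freund et al., 1997; Kivinen & Warmuth, 1999). The pointwise form of Lemma 1 belongs to that literature, and Balsubramani (2026) gives a recent general account. The conversion from cumulative loss to risk is stated in Audibert (2009, Lemma 4.3). Recursion on the remaining rounds is also familiar from online relaxations (Rakhlin et al., 2012). Here the recursion acts directly on the deployed average. We have not seen the theorem proved in this form, although the arrangement may be folklore.

**Group averaging.** Identities of type (6) are known for quantum states (Gour et al., 2009) and Markov kernels (Choi & Wang, 2025). Appendix A.3 uses the standard observation behind them: averaging a law preserves the expectations of invariant functions. We claim no novelty for that idea.

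## 7 CONCLUSION

A prefix average mixes its first predictor with a shorter prefix average started from the posterior. The excess risk of the first predictor equals the expected decrease in the prior penalty. These two facts and convexity give the oracle inequality for every prior, comparison vector and label budget, with the original constant.

## REFERENCES

Anonymous. Task-locked predictive adaptation: Leftover residual densities from few target labels. Under review at *ICLR*, 2027.

Jean-Yves Audibert. Fast learning rates in statistical inference through aggregation. *The Annals of Statistics*, 37(4):1591–1646, 2009. arXiv:math/0703854.

Akshay Balsubramani. Adaptive Bayes exactly tracks information over intrinsic time. arXiv:2607.08789, 2026.

Andrew R. Barron. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer, 1987.

Olivier Catoni. A mixture approach to universal model selection. Preprint, École Normale Supérieure, 1997.

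Michael C. H. Choi and Youjia Wang. Group-averaged Markov chains: Mixing improvement. arXiv:2509.02996, 2025.

Yoav Freund, Robert E. Schapire, Yoram Singer, and Manfred K. Warmuth. Using and combining predictors that specialize. In *ACM Symposium on Theory of Computing*, 1997.

Gilad Gour, Iman Marvian, and Robert W. Spekkens. Measuring the quality of a quantum reference frame: The relative entropy of frameness. *Physical Review A*, 80:012307, 2009.

Anatoli Juditsky, Philippe Rigollet, and Alexandre B. Tsybakov. Learning by mirror averaging. *The Annals of Statistics*, 36(5):2183–2206, 2008. arXiv:math/0511468.

Jyrki Kivinen and Manfred K. Warmuth. Averaging expert predictions. In *European Conference on Computational Learning Theory*, 1999.

Ryan Martin and Liang Hong. On convergence rates of Bayesian predictive densities and posterior distributions. arXiv:1210.0103, 2012.

Alexander Rakhlin, Ohad Shamir, and Karthik Sridharan. Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.

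Yuhong Yang. Mixing strategies for density estimation. *The Annals of Statistics*, 28(1):75–87, 2000.

## A PROOFS

Appendices A.1 and A.2 prove the main theorem. Appendix A.3 can be read separately.

### A.1 The one-label identity

Since $a<\infty$, some candidate has finite risk. Hence $P$ has a density $p(u\mid z)$ with respect to $P_Z\otimes du$, and $0<p(O_1)<\infty$ almost surely. For every conditional density $h$,

$$A(h)=\mathbb E\log\frac{p(O_1)}{h(O_1)}.$$

The negative part of this logarithm is at most $h(O_1)/p(O_1)$, whose mean is at most one.

For $\nu_j>0$, Bayes' rule $w_{1,j}H_0(O_1)=\pi_jh_j(O_1)$ gives

$$\log\frac{p(O_1)}{H_0(O_1)}+\log\frac{\nu_j}{w_{1,j}}=\log\frac{p(O_1)}{h_j(O_1)}+\log\frac{\nu_j}{\pi_j}.$$

The second term is at least $\log\nu_j$, so all four terms have integrable negative parts and their expectations add. Take expectations, multiply by $\nu_j$ and sum over $j$. This is (2). ∎

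### A.2 The prefix oracle

If $a=\infty$, there is nothing to prove. Otherwise fix $P$, the dictionary and $\nu$. We show by induction on $K$ that, for every strictly positive prior $\pi$,

$$(K+1)\,\mathbb EA(\bar H_K)\le(K+1)a+\mathrm{KL}(\nu\|\pi).$$

For $K=0$, this follows from (2), because $\bar H_0=H_0$ and $\mathrm{KL}(\nu\|w_1)\ge0$.

Let $K\ge1$. Given $O_1$, the vector $w_1$ is almost surely a fixed, strictly positive prior, and $O_2,\dots,O_K$ remain i.i.d. with law $P$. The induction hypothesis gives

$$K\,\mathbb E\big[A(\bar H'_{K-1})\mid O_1\big]\le Ka+\mathrm{KL}(\nu\|w_1).$$

Both sides are nonnegative, and their expectations give the second line of (5). The first line is convexity of $A$ applied to (3), and the third is (2). This completes the induction. ∎

### A.3 The symmetry barrier

Let $Q(dz,du)=P_Z(dz)\,h(u\mid z)\,du$. This law is $G$-invariant. The laws $P$, $P^G$ and $Q$ share their $Z$ marginal, so (6) reads

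$$\mathrm{KL}(P\|Q)=\mathrm{KL}(P\|P^G)+\mathrm{KL}(P^G\|Q).$$

If $P\not\ll Q$, then $P\ll P^G$ and $P^G\ll Q$ cannot both hold. Both sides are then infinite.

Otherwise put $f=dP/dQ$ and $\bar f(z,u)=\int_Gf(z,g^{-1}u)\,dg$. Invariance of $Q$ gives $\bar f=dP^G/dQ$. The function $\bar f$ is invariant, so it has the same distribution under $P$ as under $P^G$. Consequently $0<\bar f<\infty$ holds $P$-almost surely, and

$$\frac{dP}{dP^G}=\frac f{\bar f},\qquad \mathbb E_P\log\bar f=\mathbb E_{P^G}\log\bar f=\mathrm{KL}(P^G\|Q).$$

Take $P$-expectations in $\log f=\log(f/\bar f)+\log\bar f$. Both summands have integrable negative parts, as in Appendix A.1. This proves (6). ∎

**Application to the source dictionary.** For a fixed unit vector $v$, each candidate in the source paper's single-direction dictionary is a mixture of functions of

$$\|u\|^2-(v^\top u)^2+s^{-2}\big(v^\top u-b\,\phi_S(z)\big)^2,$$

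with constants $b\in\mathbb R$ and $s>0$ and a fixed standardization $\phi_S$. Radial candidates have $b=0$ and $s=1$. Every orthogonal map fixing $v$ preserves this expression. Thus (6) holds throughout the convex hull of that dictionary, with $G=\{g\in O(7):gv=v\}$.
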